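# Averaged correlations generically determine the in-degrees of sparse random binary networks with white drive

Claude

*Autonomous unpublished manuscript*

## Abstract

When a network model is downscaled, the number of synapses per neuron is traded against synaptic strength, on the premise that averaged correlations depend on the two only through the effective connectivity. We ask whether the correlations also reveal the number of synapses. We study linearly stable random networks of binary neurons with fixed in-degrees, given time constants, and a white external drive that is independent across neurons. The number of neurons tends to infinity first and time second, and the dynamics is not linearized.

For one population with nonzero effective connectivity and no delay, the shape of the averaged cross-covariance alone determines the in-degree, even if the gain function, mean activity and network size are unknown. For several populations with given relative sizes and delays, we require that means, autocovariances and cross-covariances be preserved. If the effective connectivity is irreducible, none of its projections can then be thinned unless another is made denser. For almost all threshold networks in which each population projects to itself, all in-degrees are determined. The effect persists at large in-degree: thinning an undelayed inhibitory threshold network at fixed mean activity and effective connectivity lowers the variance of its population activity by an explicit factor.

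## 1 Introduction

Simulated networks usually have fewer synapses than the circuits they represent. Van Albada, Helias and Diesmann [1] examined when this reduction leaves mean activities and pairwise averaged correlations intact. Within linear response theory they showed that, degenerate cases aside, the correlations determine the effective connectivity $W$. Since $W$ is proportional to the product of the synaptic weight $J$ and the in-degree $K$, they proposed the scaling $K\to\kappa K$, $J\to J/\kappa$, with the added recurrent input variance removed from the external drive. This is possible down to

$$\kappa_{\min}=\frac{\sigma_{\rm int}^2}{\sigma_{\rm int}^2+\sigma_{\rm ext}^2},\tag{1}$$

where $\sigma_{\rm int}^2$ and $\sigma_{\rm ext}^2$ are the recurrent and external input variances. In this picture the correlations cannot distinguish among the in-degrees allowed by (1).

Here we ask whether the correlations of the full nonlinear dynamics can distinguish them. There is a reason to expect so. The variance removed from the drive is white, whereas the recurrent variance that replaces it is correlated in time. The autocovariances therefore depend on a second combination of parameters, $W^2/K$, and they pass this dependence on to the cross-covariances.

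Several ingredients are known. The independence of inputs in diluted asymmetric networks goes back to Derrida, Gardner and Zippelius [2]. The linear theory of averaged correlations is due to Ginzburg and Sompolinsky [3]. Self-consistent autocovariances of binary networks with many inputs appear in [4–6], and their interpretation as motion in a potential comes from [7]. Recent cavity and diagrammatic calculations give linear-response formulas for the covariances of individual pairs in nonlinear networks [8, 9].

On the inverse problem, effective couplings have been reconstructed from pair-resolved covariances [9, 10], and their spectral radius from the spread of covariances across pairs [11]. Closest to our question, van Meegen, Kühn and Helias [12] infer the variance of zero-mean Gaussian couplings in rate networks from averaged spectra of the units' inputs and outputs. They also note a degeneracy when populations have equal spectra. To our knowledge, it has not been shown that averaged output correlations determine the number of synapses. We prove this at finite in-degree and without knowledge of the gain function.

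Section 2.1 gives the exact covariances and treats one population, and Section 2.2 treats several. Section 2.3 bounds what a temporally correlated drive can achieve in the reduced network. Section 2.4 shows that the effect survives at large in-degree, and Section 2.5 examines a symmetric network in which synapses can be saved by reallocation.

## 2 Results

### 2.1 Correlations determine the in-degree: one population

We first introduce the model for any number of populations. Population $\alpha$ contains $N_\alpha$ of the $N$ neurons, with $N_\alpha/N\to\nu_\alpha>0$. Each of its neurons has $K_{\alpha\beta}$ inputs drawn independently and uniformly from population $\beta$. The neuron is updated at Poisson rate $1/\tau_\alpha$. It then reads its inputs $y$ with delays $d_{\alpha\beta}\ge0$ and becomes active with probability $f_\alpha(y)\in(0,1)$.

The gain function $f_\alpha$ is symmetric in the inputs from each population and otherwise arbitrary. We set $K_{\alpha\beta}=0$ if it ignores population $\beta$. The randomness of different updates is independent, which is what we mean by white drive. The *threshold neurons* of [1] have

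$$f_\alpha(y)=\Phi\Big(\frac{\sum_j J_{\alpha\beta(j)}\,y_j-\theta_\alpha}{\sigma_\alpha}\Big).$$

Here $\Phi$ is the standard normal distribution function, $\beta(j)$ is the population of input $j$, and $\sigma_\alpha>0$ is the standard deviation of the drive.

Let $m$ be a vector of self-consistent mean activities: $\langle f_\alpha\rangle=m_\alpha$ for independent inputs with means $m_\beta$. Put $b_\alpha=m_\alpha(1-m_\alpha)$. We use the orthogonal expansion of functions of binary variables [13],

$$f_\alpha(y)=\sum_S \hat f_\alpha(S)\prod_{j\in S}\big(y_j-m_{\beta(j)}\big),\tag{2}$$

where $S$ runs over sets of inputs. With $w_{\alpha\beta}=\hat f_\alpha(\{j\})$ for an input $j$ from $\beta$, define

$$W_{\alpha\beta}=K_{\alpha\beta}w_{\alpha\beta},\qquad V_{\alpha\beta}=K_{\alpha\beta}w_{\alpha\beta}^2,\qquad Q_\alpha(a)=\sum_{S\ne\emptyset}\hat f_\alpha(S)^2\prod_{j\in S}a_{\beta(j)}.\tag{3}$$

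The polynomial map $Q$ has nonnegative coefficients and linear part $V$, and $Q_\alpha(b)=\operatorname{Var}f_\alpha<b_\alpha$. Whenever $W_{\alpha\beta}\neq0$, we have $K_{\alpha\beta}=W_{\alpha\beta}^2/V_{\alpha\beta}$.

We assume linear stability throughout:

$$\det\big(1-M(\omega)\big)\ne0\ \text{ for }\operatorname{Im}\omega\le0,\qquad M_{\alpha\beta}(\omega)=\frac{W_{\alpha\beta}\,e^{-i\omega d_{\alpha\beta}}}{1+i\omega\tau_\alpha}.$$

Let $a_\alpha(\Delta)$ be the averaged autocovariance at lag $\Delta$, and let $c_{\alpha\beta}(\Delta)$ be $N$ times the averaged cross-covariance. Both are taken in the limit $N\to\infty$ followed by $t\to\infty$, as specified in Methods. The population activities have normalized covariance $\bar c=c+\operatorname{diag}(a_\alpha/\nu_\alpha)$. We write $A_\alpha$, $C$ and $\bar C$ for the Fourier transforms.

**Proposition 1.** *These limits exist. On $\Delta\ge0$, the autocovariances form the unique solution with $0\le a\le b$ of*

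$$\tau_\alpha^2a_\alpha''=a_\alpha-Q_\alpha(a),\qquad a(0)=b.\tag{4}$$

*They are positive, decay exponentially, and satisfy $-a_\alpha/\tau_\alpha\le a_\alpha'<0$. Moreover,*

$$\bar C(\omega)=(1-M)^{-1}\operatorname{diag}(A_\alpha/\nu_\alpha)\,(1-M^*)^{-1}.\tag{5}$$

The proof is in Methods. Dropping $Q$ from (4) gives the autocovariance of an isolated neuron and recovers the theory used in [1]. The following theorem shows what the omitted term contains. Tildes always refer to a second network.

**Theorem 2.** *Consider two one-population networks with the same time constant, no delay, and nonzero effective connectivities. If $\tilde c$ is a constant multiple of $c$, then $\tilde W=W$ and $\tilde K=K$. If also $\tilde m=m$, then $\tilde Q=Q$ and $\tilde c=c$. If in addition both consist of threshold neurons, they have the same $J/\sigma$ and $\theta/\sigma$.*

*Proof.* Set $\tau=1$ and $\lambda=1-W$, so that $\lambda>0$ and $\lambda\ne1$. Let $x=a/b$ and $q(x)=Q(bx)/b=\sum_{k\ge1}q_kx^k$. Then $q_k\ge0$, $q_1=V$ and $q(1)<1$. Integrating (4) from infinite lag gives

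$$x'^2=x^2p(x),\qquad p(x)=1-\sum_{k\ge1}\frac{2q_k}{k+1}x^{k-1}.\tag{6}$$

If $q$ is linear, then $x=e^{-\varrho\Delta}$ with $\varrho=\sqrt{1-V}\in(0,1)$. Otherwise $p$ is strictly decreasing on $(0,\infty)$ and has a simple zero above $1$. The solution of (4), followed backward from $\Delta=0$, reaches this turning point at a finite lag $\Delta_*<0$ and then retraces its course. Thus $x$ is the restriction to $\Delta\ge0$ of a real-analytic pulse $x_*$. The pulse is symmetric about $\Delta_*$ and decreases strictly to zero on either side.

Equation (5) reads $C=(1-\lambda^2)A/(\lambda^2+\omega^2)$. Hence $c=(1-\lambda^2)\,g_\lambda*a$ with $g_\lambda(\Delta)=e^{-\lambda|\Delta|}/(2\lambda)$. In particular $c$ is even and twice differentiable, so $c'(0)=0$. Since $\tilde c$ is a nonzero multiple of $c$, there are nonzero constants $\chi,\tilde\chi$ with

$$\lambda^2c-c''=\chi x,\qquad \tilde\lambda^2c-c''=\tilde\chi\tilde x\qquad(\Delta>0).\tag{7}$$

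Suppose that $\tilde\lambda\ne\lambda$. We derive a contradiction in each of three cases.

*Neither $q$ nor $\tilde q$ is linear.* The function $c_*=(\chi x_*-\tilde\chi\tilde x_*)/(\lambda^2-\tilde\lambda^2)$ is bounded and analytic on the real line, and it equals $c$ for $\Delta\ge0$. By analyticity, $\lambda^2c_*-c_*''=\chi x_*$ everywhere. The only bounded solution is $c_*=\chi\,g_\lambda*x_*$. The symmetry of the pulse now gives

$$\frac{c'(0)}{\chi}=\int_0^\infty x_*'(\Delta_*+r)\,\big[g_\lambda(\Delta_*+r)-g_\lambda(\Delta_*-r)\big]\,dr.$$

The first factor is negative, and the second is positive because $\Delta_*<0$. This contradicts $c'(0)=0$.

*Exactly one is linear, say $\tilde q$.* By the second equation of (7), $c$ is an exponential polynomial with real exponents on $\Delta>0$. By the first, so is $x$, and hence so is $x_*$ on the whole line. A nonzero function of this kind cannot tend to zero at both ends.

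*Both are linear.* Then $C\propto[(\varrho^2+\omega^2)(\lambda^2+\omega^2)]^{-1}$, which forces $\tilde\lambda=\varrho$ and $\tilde\varrho=\lambda$. But then

$$K\tilde K=\frac{(1-\lambda)^2}{1-\varrho^2}\,\frac{(1-\varrho)^2}{1-\lambda^2}=\frac{(1-\lambda)(1-\varrho)}{(1+\lambda)(1+\varrho)}<1,$$

which is impossible for positive integers.

Therefore $\tilde W=W$. Since $x(0)=\tilde x(0)=1$, (7) gives $\tilde x=x$, and (4) gives $\tilde q=q$ on $(0,1)$. Thus $\tilde V=V$ and $\tilde K=W^2/V=K$. Equal means give $\tilde Q=Q$ and $\tilde c=c$.

The last claim follows from the argument of Chow [14]. Write $f=\Phi(\ell)$ and $\tilde f=\Phi(\tilde\ell)$, with $\ell,\tilde\ell$ affine in $y$. The constant and linear coefficients in (2) agree, so $\langle(f-\tilde f)(\ell-\tilde\ell)\rangle=0$. Since $\Phi$ is strictly increasing, $\tilde\ell=\ell$. ∎

Given the mean activity, the amplitude of the unnormalized cross-covariance then fixes $N$ to leading order.

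### 2.2 Correlations determine the in-degrees: several populations

We call two networks *equivalent* if they share $\nu$, $\tau$ and $d$ and have the same $m$, $a$ and $c$. As in [1], this lets the unnormalized cross-covariances scale with $1/N$. The gain functions may differ.

**Theorem 3.** *Equivalent networks have the same effective connectivity. Furthermore:*

*(a) If $W$ is nonzero and irreducible, there is a vector $u$ with positive entries, depending only on the first network, such that every equivalent network satisfies*

$$\sum_{\beta:\,W_{\alpha\beta}\ne0}W_{\alpha\beta}^2\,u_\beta\Big(\frac1{\tilde K_{\alpha\beta}}-\frac1{K_{\alpha\beta}}\Big)=0\quad\text{for every }\alpha.\tag{8}$$

*Hence no projection with $W_{\alpha\beta}\neq0$ can be thinned unless another projection onto $\alpha$ is made denser.*

*(b) Fix the time constants and a matrix $K$ with all $K_{\alpha\alpha}\ge1$. Parametrize threshold networks by the ratios $J_{\alpha\beta}/\sigma_\alpha$ and the means $m_\alpha$. Outside a parameter set of Lebesgue measure zero, every equivalent network has $\tilde K=K$ and $\tilde Q=Q$. If it consists of threshold neurons, it also has the same $J_{\alpha\beta}/\sigma_\alpha$ and $\theta_\alpha/\sigma_\alpha$.*

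*Proof.* We first use the classical uniqueness argument for minimum-phase spectral factors. Transforming (4), including the kink at zero lag, gives

$$(1+\omega^2\tau_\alpha^2)A_\alpha(\omega)=2\tau_\alpha^2|a_\alpha'(0^+)|+\int Q_\alpha(a(\Delta))\,e^{-i\omega\Delta}d\Delta.\tag{9}$$

The integral is bounded. It is also nonnegative, because sums and products of positive-definite functions are positive definite. Hence $(1+\omega^2)A_\alpha/\nu_\alpha$ is bounded above and away from zero. It therefore equals $|\phi_\alpha|^2$ for an outer function $\phi_\alpha$ that is bounded and analytic in the lower half-plane, together with its reciprocal.

Let $\phi=\operatorname{diag}(\phi_\alpha)$ and $U=\phi^{-1}(1-\tilde M)(1-M)^{-1}\phi$. By stability, $U$ and $U^{-1}$ are bounded and analytic in that half-plane. By (5), their boundary values are unitary, so both are contractions inside. Thus $U$ is analytic and unitary throughout, and hence constant. It tends to $1$ as $\omega\to-i\infty$, so $\tilde M=M$.

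Equation (4) for the two networks gives

$$\tilde Q(a(\Delta))=Q(a(\Delta))\quad\text{for all }\Delta>0.\tag{10}$$

For (a), note that $a_\beta(\Delta+v)\ge e^{-v/\tau_\beta}a_\beta(\Delta)$ for $v\ge0$. In the integral form (16) of (4), keep only the region $s\in[\Delta-1,\Delta]$, $v\in[1,2]$. This gives $a_\alpha(\Delta)\ge{\rm const}\cdot V_{\alpha\beta}\,a_\beta(\Delta)$ for $\Delta\ge1$, with a positive constant. By irreducibility, all ratios $a_\alpha/a_\beta$ are bounded. Any limit point $u$ of $a/|a|$ as $\Delta\to\infty$ thus has positive entries. Dividing (10) by $|a|$ gives $\tilde Vu=Vu$, which is (8).

For (b), we show in Section 5.2 that, for almost all parameters, no nonzero polynomial vanishes on the curve $\Delta\mapsto a(\Delta)$. Then (10) forces $\tilde Q=Q$. The same projections are therefore present in both networks, and $\tilde V=V$. Almost every parameter choice has $J_{\alpha\beta}\ne0$, and hence $W_{\alpha\beta}\neq0$, on all these projections. Thus $\tilde K_{\alpha\beta}=W_{\alpha\beta}^2/V_{\alpha\beta}=K_{\alpha\beta}$. Chow's argument gives the last claim. ∎

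For scalings that preserve $W$ by design, the condition on the autocovariances is redundant when there are no delays, all $\tau_\alpha=1$, and $W$ has no zero column. To see this, let $E=\operatorname{diag}((\tilde A_\alpha-A_\alpha)/\nu_\alpha)$ and $B=1-W$. By (5), $\tilde c=c$ means

$$(1+\omega^2)E=(B+i\omega)E(B^T-i\omega).$$

For $\omega\neq0$, the imaginary and real parts give $BE=EB^T$ and $E=BEB^T$. Hence $(1+B)WE=0$. Stability makes $1+B$ invertible, so $E=0$. Under the hypothesis of (a), uniform thinning at fixed $m$ and $W$ therefore changes the cross-covariances themselves.

### 2.3 Limit to scaling with temporally correlated drive

One may try to repair the reduced network by giving its drive temporal structure. We allow its gain functions to take the form $\tilde f_\alpha(y;z_i(t))$, where the $z_i$ are arbitrary stationary processes, independent across neurons. Equivalence now includes the requirement that the autocovariances of this network converge as $t\to\infty$.

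**Theorem 4.** *Let a network with white drive be equivalent to such a network with in-degrees $\kappa K_{\alpha\beta}$. Then, for every $\alpha$ with $Q_\alpha\ne0$,*

$$\kappa\ \ge\ \frac{\int_0^\infty (Va)_\alpha\,d\Delta}{\int_0^\infty Q_\alpha(a)\,d\Delta}.\tag{11}$$

*For one population, the right-hand side is at least $Vb/Q(b)$.*

*Proof.* Equation (5) remains valid (Section 4.4), so $\tilde W=W$ as before and $\tilde V=V/\kappa$. Section 4.4 also shows that $Q_\alpha(a)-(\tilde Va)_\alpha$ is a positive-definite function of $\Delta$. Its integral is therefore nonnegative, which gives (11). For one population, $Q(a)/a$ is nondecreasing in $a$, which gives the last claim. ∎

The ratio $Vb/Q(b)$ is the fraction of the variance of $f$ that is linear in the inputs. For threshold neurons with fixed $J$, $K$ and $m$, the coefficients of order $k$ in (2) are $O(\sigma^{-k})$, and the linear ones are of exact order $\sigma^{-1}$. The bound thus tends to $1$ as the external variance grows, whereas (1) tends to $0$.

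### 2.4 Robustness at large in-degree

The information about $K$ does not reside in corrections that vanish for large $K$. Consider a sequence of stable threshold networks with fixed $m$, $\tau$, $\nu$ and synaptic signs, in which all $K_{\alpha\beta}\to\infty$ and

$$\frac{J_{\alpha\beta}^2K_{\alpha\beta}b_\beta}{\sigma_\alpha^2+\sum_{\beta'}J_{\alpha\beta'}^2K_{\alpha\beta'}b_{\beta'}}\to\eta_{\alpha\beta}>0,\qquad \eta_\alpha\equiv\sum_\beta\eta_{\alpha\beta}<1.$$

Thus $\eta_\alpha$ is the ratio (1) for population $\alpha$. Section 5.3 shows that $a_\alpha/b_\alpha$ converges to the unique $[0,1]$-valued solution of

$$\tau_\alpha^2x_\alpha''=x_\alpha-\frac{1}{b_\alpha}\Psi_\alpha\Big(\sum_\beta\eta_{\alpha\beta}x_\beta\Big),\qquad \Psi_\alpha(r)=\int_0^r\frac{e^{-h_\alpha^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds,\tag{12}$$

with $x_\alpha(0)=1$ and $\Phi(h_\alpha)=m_\alpha$.

Take factors $\kappa_{\alpha\beta}>0$ with $\sum_\beta\eta_{\alpha\beta}/\kappa_{\alpha\beta}<1$ for all $\alpha$. For a common factor, this is the condition $\kappa>\kappa_{\min}$. Section 5.3 also shows that, far enough along the sequence, there are threshold networks with in-degrees $\lceil\kappa_{\alpha\beta}K_{\alpha\beta}\rceil$ and exactly the original $m$ and $W$. They have $\tilde\eta_{\alpha\beta}=\eta_{\alpha\beta}/\kappa_{\alpha\beta}$, and they are the exact version of the scaling in [1].

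**Theorem 5.** *(a) The original and scaled networks have the same limiting autocovariances if and only if*

$$\sum_\beta\eta_{\alpha\beta}\Big(\frac1{\kappa_{\alpha\beta}}-1\Big)x_\beta(\Delta)=0\quad\text{for all }\alpha\text{ and }\Delta.\tag{13}$$

*In that case their matrices $\bar C(\omega)$ agree as quadratic forms up to a factor $1+o(1)$, uniformly in $\omega$.*

*(b) For one inhibitory population without delay, scaling by $\kappa\in(\eta,1)$ multiplies the normalized population variance $\bar c(0)$ by a factor that tends to*

$$\frac{R(\eta/\kappa)}{R(\eta)}<1,\qquad R(\eta)^2=1-\frac2b\int_0^1\Psi(\eta x)\,dx.\tag{14}$$

*Proof.* (a) Each $\Psi_\alpha$ is strictly increasing, so $x$ solves (12) with $\tilde\eta$ exactly when (13) holds. Uniqueness gives the equivalence. In that case the right-hand side of (9) converges uniformly to the same limit for both sequences, and this limit is bounded away from zero. Hence $\tilde A_\alpha/A_\alpha\to1$ uniformly, and we apply (5) with $\tilde M=M$.

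(b) With $\tau=1$, equations (5) and (9) give

$$\lambda\bar c(0)=|a'(0^+)|+\int_0^\infty e^{-\lambda v}Q(a(v))\,dv.$$

Both networks have the same $\lambda$, which grows like $\sqrt K$, so the integral vanishes in the limit. By (6), $|a'(0^+)|\to bR(\eta)$. Finally, $R$ is strictly decreasing. ∎

For $m=1/2$ we have $\Psi(r)=\arcsin(r)/(2\pi)$. Suppose that half the input variance is external, so $\eta=1/2$. As $\kappa$ approaches the value $1/2$ allowed by (1), $R$ falls from $0.82$ to $\sqrt{4/\pi-1}\approx0.52$. The population variance thus drops by 36%. The asymptotic decay time $\tau/\sqrt{1-2\tilde\eta/\pi}$ of the autocovariance grows by 37%. Since $c=\bar c-a\to-a$ in this limit, the same holds for the cross-covariance.

At $m=1/2$, the bound $Vb/Q(b)$ of Theorem 4 tends to $\eta/\arcsin\eta>2/\pi$. Whatever gain function and independent drive are used in the reduced network, an equivalent one must therefore keep more than 63% of the synapses per neuron.

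### 2.5 Symmetric excitatory–inhibitory network

Condition (13) has nontrivial solutions only if the autocovariances are linearly dependent, which is the analogue of the degeneracy noted in [12]. For two populations we can say exactly when this happens.

**Corollary 6.** *In the setting of Theorem 5, take two populations with equal time constants. If $\eta_1=\eta_2$ and $m_1\in\{m_2,1-m_2\}$, then (13) reduces to $\sum_\beta\eta_{\alpha\beta}/\kappa_{\alpha\beta}=\eta_\alpha$ for both $\alpha$. Otherwise, (13) forces all $\kappa_{\alpha\beta}=1$.*

*Proof.* Both functions equal $1$ at zero lag, so they are dependent only if they coincide. Under the stated conditions they coincide by uniqueness. Conversely, $x_1=x_2$ implies $\Psi_1(\eta_1x)/b_1=\Psi_2(\eta_2x)/b_2$ on $(0,1)$. The two power series have radii of convergence $1/\eta_1$ and $1/\eta_2$, so $\eta_1=\eta_2$. Comparing derivatives then gives $h_1^2=h_2^2$. ∎

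The symmetric binary network of [1] has this structure. Both populations have the same mean activity, and each neuron has $K$ excitatory inputs of weight $J$ and $\gamma K$ inhibitory inputs of weight $-gJ$. With the same drive to both populations, the constraint is $1/\kappa_{\rm e}+\gamma g^2/\kappa_{\rm i}=1+\gamma g^2$. By the Cauchy–Schwarz inequality, the retained fraction of synapses per neuron satisfies

$$\frac{\kappa_{\rm e}+\gamma\kappa_{\rm i}}{1+\gamma}\ \ge\ \frac{(1+\gamma g)^2}{(1+\gamma)(1+\gamma g^2)}.$$

Equality holds for $\kappa_{\rm i}=g\kappa_{\rm e}$, which asymptotically equalizes the magnitudes of the weights. The optimum is $0.80$ for $\gamma=1$, $g=3$, and about $0.56$ for $\gamma=1/4$, $g=5$. This saving is available at large in-degree however small the external variance is.

## 3 Discussion

For linearly stable, sparse random binary networks with white drive and given time constants, the one-to-one relationship of [1] extends from the effective connectivity to the in-degrees. The main findings are:

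i) For one undelayed population with $W\ne0$, the shape of the averaged cross-covariance determines the in-degree, with no exceptional parameters.

ii) For several populations with given relative sizes and delays, irreducible $W$ rules out thinning without compensation if means, autocovariances and cross-covariances are to be kept. For almost all threshold networks in which each population projects to itself, these statistics fix every in-degree.

iii) A temporally correlated drive in the reduced network cannot lower the in-degrees below (11).

iv) In threshold networks with large in-degree, scalings that preserve $m$ and $W$ preserve the limiting autocovariances exactly when they satisfy (13). For two populations with equal time constants, nontrivial solutions require the symmetry of Corollary 6.

These results are compatible with the simulations in [1], because the effect is small when $V$ is small. For the network of their Fig. 3, inserting the reported activities into the linearization of (12) gives an estimated change of about 4% in the slowest autocovariance decay rate at $\kappa=0.75$. Their scaling remains a useful approximation there. Equations (4) and (5) give its error in the sparse limit.

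The theory has several restrictions. The limit $N\to\infty$ is taken at fixed in-degree and before the long-time limit. We do not treat finite connection probabilities or the stationary distribution of a finite network. The full-scale drive must be white, since a temporally correlated drive could itself be exchanged for recurrent input. We also do not address how much data an estimate of $K$ would need.

We have no corresponding theorem for integrate-and-fire networks. If spike trains are approximated as Poissonian, recurrent and external noise are both white and the mechanism described here disappears. Any analogous information would have to come from deviations from Poisson firing.

## 4 Methods

### 4.1 Network ensemble and covariances

Sources are drawn with replacement, so multapses and autapses are allowed. For $t\le0$, each neuron is held in an independent initial state $n_i\in\{0,1\}$ with mean $m_\alpha$. Covariances are computed at fixed wiring and then averaged over the wiring, which we denote by $\mathbb E$:

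$$a_\alpha(\Delta)=\lim_{t\to\infty}\lim_{N\to\infty}\frac1{N_\alpha}\,\mathbb E\sum_{i\in\alpha}\operatorname{Cov}\big(n_i(t+\Delta),n_i(t)\big),$$

$$\bar c_{\alpha\beta}(\Delta)=\lim_{t\to\infty}\lim_{N\to\infty}\frac N{N_\alpha N_\beta}\,\mathbb E\sum_{i\in\alpha,\,j\in\beta}\operatorname{Cov}\big(n_i(t+\Delta),n_j(t)\big).$$

Omitting the terms $i=j$ gives $c$.

Let $k\ge2$ bound the total in-degrees. Suppose that some neurons, all at least $D$ synapses upstream of neuron $i$, are frozen in their initial states. This changes $n_i(t)$ only if $D$ updates occur at decreasing times along an upstream path. That event has probability at most

$$(kt/\tau_{\min})^D/D!\,.\tag{15}$$

### 4.2 Autocovariances

Consider the infinite tree in which each vertex of type $\alpha$ has its own $K_{\alpha\beta}$ inputs of type $\beta$. By (15), the dynamics on this tree is the limit of the dynamics frozen at depth $D$. A neighborhood of fixed depth in the finite network is a tree with probability tending to one, so the autocovariances converge to those on the tree. On the tree, the inputs of a vertex are independent, and each vertex has mean $m_\alpha$ at all times.

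Let $t\ge t'\ge0$, and condition on the last updates $s\le t$ and $s'\le t'$ of the root. If there is no update in $(t',t]$, the two states coincide. If there is one, but none before $t'$, the two states are independent. In the remaining case, (2) shows that their covariance is $Q_\alpha$ evaluated at the input covariances. Therefore

$$a_\alpha(t,t')=b_\alpha e^{-(t-t')/\tau_\alpha}+\int_{t'}^t\frac{ds}{\tau_\alpha}\int_0^{t'}\frac{ds'}{\tau_\alpha}\,e^{-(t-s+t'-s')/\tau_\alpha}\,Q_\alpha\Big(\big(a_\beta(s-d_{\alpha\beta},s'-d_{\alpha\beta})\big)_\beta\Big).$$

Induction on the freezing depth gives $0\le a(t,t')\le b$. The stationary version of this equation is $a=\mathcal Ta$, where

$$(\mathcal Ta)_\alpha=b_\alpha e^{-\Delta/\tau_\alpha}+G_\alpha[Q_\alpha(a)],\qquad G_\alpha[q](\Delta)=\int_0^\Delta\frac{ds}{\tau_\alpha}\int_0^\infty\frac{dv}{\tau_\alpha}\,e^{-(\Delta-s+v)/\tau_\alpha}q(s+v).\tag{16}$$

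The function $G_\alpha[q]$ is the bounded solution of $g-\tau_\alpha^2g''=q$ with $g(0)=0$. Bounded fixed points of $\mathcal T$ are therefore exactly the bounded solutions of (4).

Let $a^-$ and $a^+$ be the lower and upper limits of $a(t+\Delta,t)$ as $t\to\infty$. Fatou's lemma gives $a^-\ge\mathcal Ta^-$ and $a^+\le\mathcal Ta^+$. Since $\mathcal T$ preserves order,

$$\mathcal T^n0\le a^-\le a^+\le\mathcal T^nb.$$

The outer terms converge monotonically to fixed points, which coincide by Lemma 7 below. Together with the bounds in that lemma, this proves the claims about $a$ in Proposition 1.

### 4.3 Cross-covariances

Choose two roots independently and uniformly in populations $\alpha$ and $\beta$. Explore their upstream neighborhoods together, breadth first, to depth $D=\lfloor\log N/(10\log k)\rfloor$. This takes at most $n=O(N^{1/10})$ draws. At fixed times, the error (15) from freezing at depth $D$ is smaller than any power of $1/N$.

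Call a draw a *collision* if it returns a neuron already seen, and do not expand that neuron again. There are three cases.

- Two or more collisions have probability $O(n^4/N^2)=o(1/N)$.
- With no collision, or a single collision within one neighborhood, the neighborhoods are disjoint. The roots are then independent in the frozen dynamics.
- A single collision may identify a vertex $v$ of the first tree with a vertex $v'$ of the second, both of some type $\gamma$. For each such pair, this has probability $N_\gamma^{-1}(1+O(n^2/N))$.

In the last case, the trees share only this vertex and its subtree. The roots are conditionally independent given the centered trajectory $\xi$ of the shared vertex.

Their conditional means are exactly linear in $\xi$. Indeed, each vertex on the path from $v$ to the root has one input on that path, and its other inputs are independent of this input and of $\xi$. Averaging (2) over the other inputs leaves only the constant and linear terms. If $X_{\rm in}$ is the centered conditional mean of the input on the path, that of the vertex is

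$$X(t)=w\int_0^t\frac{ds}{\tau}\,e^{-(t-s)/\tau}X_{\rm in}(s-d),$$

with the parameters of the corresponding connection.

Let $\Pi_v$ be the composition of these filters along the path, equal to the identity if $v$ is the root. Summed over the $O(n^2)$ pairs, the errors above are $o(1/N)$. Hence

$$\bar c_{\alpha\beta}(t,t')=\sum_\gamma\frac1{\nu_\gamma}\operatorname{Cov}\Big(\sum_{v\in\gamma}(\Pi_v\xi_\gamma)(t),\ \sum_{v'\in\gamma}(\Pi_{v'}\xi_\gamma)(t')\Big),$$

where $\xi_\gamma$ is a centered tree trajectory of type $\gamma$. The sums converge absolutely, because depth $p$ contributes at most $({\rm const}\cdot t)^p/p!$.

Let $\mathsf M(t)$ be the causal kernel whose transform is $M(\omega)$. Counting paths replaces each $w$ by $Kw=W$. Thus $\sum_{v\in\gamma}\Pi_v$ acts on the trajectory after time zero by convolution with $\mathcal G_{\alpha\gamma}$, where

$$\mathcal G=\delta+\sum_{p\ge1}\mathsf M^{*p}.$$

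The Paley–Wiener theorem [15, Ch. 2, Theorem 4.1] states that this resolvent sum is integrable on $[0,\infty)$ if $\mathsf M$ is integrable and $\det(1-M)$ has no zero in the closed half-plane. That is our stability assumption.

With delays, the initial history adds $\xi_\gamma(0)$ times the convolution of $\mathcal G$ with a bounded, exponentially decaying function. This term vanishes as $t\to\infty$. Dominated convergence and Section 4.2 now give (5), since $\mathcal G$ has transform $(1-M)^{-1}$. This completes the proof of Proposition 1. ∎

### 4.4 Temporally correlated drive

Let the drives be measurable stationary processes, identically distributed within each population. They are independent of each other and of all other randomness. The coefficients in (2) now depend on $z$, and $m$ and $w$ are defined by averaging over $z$. The argument of Section 4.3 is unchanged, so (5) holds whenever the autocovariances converge.

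For $S\neq\emptyset$, let $\Gamma_S(\Delta)=\langle\hat f_\alpha(S;z(\Delta))\,\hat f_\alpha(S;z(0))\rangle$. Let $\Gamma_\emptyset$ be the autocovariance of $\hat f_\alpha(\emptyset;z)$. The argument of Section 4.2 gives (16) with $Q_\alpha(a)$ replaced by

$$F_\alpha(\Delta)=\sum_S\Gamma_S(\Delta)\prod_{j\in S}a_{\beta(j)}(\Delta).$$

Each $\Gamma_S$ is positive definite. So is $\Gamma_{\{j\}}-w_{\alpha\beta(j)}^2$, which is an autocovariance. Applied to the reduced network of Theorem 4, this shows that $F_\alpha-(\tilde Va)_\alpha$ is positive definite. Both networks have the same $a$, and $G_\alpha$ is injective, so $F_\alpha=Q_\alpha(a)$ almost everywhere.

## References

1. S. J. van Albada, M. Helias, M. Diesmann, Scalability of asynchronous networks is limited by one-to-one mapping between effective connectivity and correlations. *PLoS Comput. Biol.* 11, e1004490 (2015); arXiv:1411.4770.
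2. B. Derrida, E. Gardner, A. Zippelius, *Europhys. Lett.* 4, 167 (1987).
3. I. Ginzburg, H. Sompolinsky, *Phys. Rev. E* 50, 3171 (1994).
4. C. van Vreeswijk, H. Sompolinsky, *Neural Comput.* 10, 1321 (1998).
5. A. Renart et al., *Science* 327, 587 (2010).
6. C. Keup, T. Kühn, D. Dahmen, M. Helias, *Phys. Rev. X* 11, 021064 (2021).
7. H. Sompolinsky, A. Crisanti, H. J. Sommers, *Phys. Rev. Lett.* 61, 259 (1988).
8. D. G. Clark, Linear equivalence of nonlinear recurrent neural networks. arXiv:2604.23489 (2026).
9. A. J. Wakhloo, S. Mizera, Connectivity from activity in spiking neural networks. arXiv:2611.21592 (2026).
10. D. Dahmen, H. Bos, M. Helias, *Phys. Rev. X* 6, 031024 (2016).
11. D. Dahmen, S. Grün, M. Diesmann, M. Helias, *Proc. Natl. Acad. Sci. USA* 116, 13051 (2019).
12. A. van Meegen, T. Kühn, M. Helias, *Phys. Rev. Lett.* 127, 158302 (2021); arXiv:2009.08889.
13. R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press (2014).
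14. C. K. Chow, On the characterization of threshold functions. *Proc. Symp. Switching Circuit Theory and Logical Design*, 34 (1961).
15. G. Gripenberg, S.-O. Londen, O. Staffans, *Volterra Integral and Functional Equations*. Cambridge University Press (1990).

## 5 Supporting information

### 5.1 Uniqueness of the autocovariances

Let $C_0$ be the space of continuous vector functions on $[0,\infty)$ that vanish at infinity, with norm $\|z\|=\sup_{\alpha,\Delta}|z_\alpha(\Delta)|/b_\alpha$. Inequalities between vectors hold entrywise, and $DQ$ denotes the Jacobian of $Q$.

**Lemma 7.** *Let the $Q_\alpha$ be power series with nonnegative coefficients and no constant term, convergent in a neighborhood of $[0,b]$. Suppose that $Q(b)\le\zeta b$ with $0<\zeta<1$. Then $\mathcal T$ has exactly one fixed point with $0\le a\le b$. It satisfies*

$$0<a\le b\,e^{-\varrho_0\Delta},\qquad -a_\alpha/\tau_\alpha\le a_\alpha'<0,\qquad\text{where }\varrho_0=\sqrt{1-\zeta}/\tau_{\max}.$$

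*Moreover, with $\mathcal L=G\,DQ(a)$, the operator $1-\mathcal L$ is invertible on $C_0$.*

*Proof.* The map $\mathcal T$ preserves order and the bounds $0\le a\le b$. The iterates $\mathcal T^nb$ thus decrease to the largest fixed point $a$, which is positive by (16). For $0\le s\le1$ we have $Q(sb)\le s\zeta b$. Also,

$$e^{-\Delta/\tau_\alpha}+\zeta\,G_\alpha[e^{-\varrho_0\Delta}]=e^{-\Delta/\tau_\alpha}+\frac{\zeta}{1-\varrho_0^2\tau_\alpha^2}\big(e^{-\varrho_0\Delta}-e^{-\Delta/\tau_\alpha}\big)\le e^{-\varrho_0\Delta}.$$

Induction gives $\mathcal T^nb\le b\,(e^{-\varrho_0\Delta}+\zeta^n)$, and hence the decay bound.

Suppose that a function $g$ with values in $[0,b]$ is nonincreasing. Then $g_1=(\mathcal Tg)_\alpha$ satisfies $g_1(0)=b_\alpha$ and

$$\tau_\alpha g_1'+g_1=r(\Delta)\equiv\int_0^\infty\frac{dv}{\tau_\alpha}\,e^{-v/\tau_\alpha}Q_\alpha(g(\Delta+v)).$$

Here $r$ is nonincreasing and $0\le r\le\zeta b_\alpha$. Thus $g_1\ge b_\alpha e^{-\Delta/\tau_\alpha}+(1-e^{-\Delta/\tau_\alpha})r>r$, which gives $-g_1/\tau_\alpha\le g_1'<0$. This applies to all iterates and then to their limit $a$.

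We now compare with the translation mode $y=-a'>0$, as in the sliding method for elliptic equations. Differentiating (4) gives $y=y_0+\mathcal Ly$, where $y_{0,\alpha}=y_\alpha(0)e^{-\Delta/\tau_\alpha}>0$. We claim that every bounded continuous $z\ge0$ with $z\le\mathcal Lz$ vanishes.

Since $DQ(0)b\le\zeta b$, there are $T$ and $\zeta'<1$ with $DQ(a(\Delta))b\le\zeta'b$ for $\Delta\ge T$. Let $s\ge0$ be the least number with $z\le sy$ on $[0,T]$, and put $e=z-sy$. Then

$$e\le\mathcal Le^+-sy_0,$$

where $e^+$ is the positive part. It vanishes on $[0,T]$, so $\|e^+\|\le\zeta'\|e^+\|$ and $e^+=0$. Hence $e\le-sy_0$, which contradicts the minimality of $s$ unless $s=0$. This proves the claim.

If $\tilde a$ is another fixed point, then $z=a-\tilde a\ge0$. Since $DQ$ is nondecreasing, $z\le\mathcal Lz$, and uniqueness follows. If $z=\mathcal Lz$, the claim applies to $|z|$, so $1-\mathcal L$ is injective.

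Finally, write $\mathcal L=G\,DQ(0)+G\,[DQ(a)-DQ(0)]$. The first term has norm at most $\zeta$. The second is compact by the Arzelà–Ascoli theorem, because its multiplier decays at infinity. The Fredholm alternative gives invertibility. ∎

The bounds in the lemma make any family of solutions with common $\zeta$ and $\tau$ precompact in $C_0$ and in $L^1$. By uniqueness, the solutions therefore converge in both norms when $b$ converges and $Q$ converges uniformly to a limit that satisfies the hypotheses.

### 5.2 Generic algebraic independence of the autocovariances

Let the parameter $\pi$ consist of the means $m_\alpha\in(0,1)$ and the real ratios $J_{\alpha\beta}/\sigma_\alpha$ for the pairs with $K_{\alpha\beta}>0$. It ranges over a connected open set. Lemma 7 does not require linear stability, so the fixed point $a$ is defined on this entire set.

The condition $\langle f_\alpha\rangle=m_\alpha$ determines $\theta_\alpha/\sigma_\alpha$ as an analytic function of $\pi$. The coefficients of $Q$ are therefore analytic in $\pi$. The solution $a$ is continuous in $\pi$, and $1-\mathcal L$ is invertible. By the analytic implicit function theorem, $\pi\mapsto a\in C_0$ is real analytic.

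Now set all weights between different populations to zero. The equations decouple, and (6) gives $a_\alpha'/a_\alpha\to-\varrho_\alpha$ with $\varrho_\alpha=\sqrt{1-V_{\alpha\alpha}}/\tau_\alpha$. Since $K_{\alpha\alpha}\ge1$, each $\varrho_\alpha$ ranges over an interval as $J_{\alpha\alpha}$ varies. Choose a point $\pi_0$ at which these rates are linearly independent over the rationals. Distinct monomials in the $a_\alpha$ then have distinct exponential decay rates, so they are linearly independent functions of $\Delta$.

For each degree $n$, we can therefore choose as many lags as there are monomials of degree at most $n$, such that the matrix of their values is nonsingular at $\pi_0$. Its determinant is analytic in $\pi$ and not identically zero, so it vanishes only on a null set. Outside the union of these sets over $n$, no nonzero polynomial vanishes on the curve $a(\Delta)$. ∎

### 5.3 The limit of large in-degree

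Fix a target population and suppress its index. Write $f=\Phi(\ell_0+\sum_\beta\ell_\beta Y_\beta)$, where $Y_\beta$ is the standardized sum of the inputs from $\beta$. Let $\Xi$ be an antiderivative of $\Phi$. The convex function

$$\Lambda_K(\ell)=\Big\langle\Xi\Big(\ell_0+\sum_\beta\ell_\beta Y_\beta\Big)\Big\rangle$$

has gradient $\big(\langle f\rangle,\ (W_\beta\sqrt{b_\beta/K_\beta})_\beta\big)$.

By the central limit theorem, $\Lambda_K$ and its gradient converge locally uniformly to their Gaussian counterparts. The limit $\Lambda_\infty$ is strictly convex, with gradient $\big(\Phi(h),\ (\Phi'(h)\operatorname{sgn}(\ell_\beta)\sqrt{\eta_\beta})_\beta\big)$, where

$$h=\frac{\ell_0}{(1+\sum_\beta\ell_\beta^2)^{1/2}},\qquad \eta_\beta=\frac{\ell_\beta^2}{1+\sum_{\beta'}\ell_{\beta'}^2}.$$

In particular, $V_\beta b_\beta\to\Phi'(h)^2\eta_\beta$, and $|W_\beta|$ grows like $\sqrt{K_\beta}$.

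Preserving $m$ and $W$ at the scaled in-degrees prescribes the gradient of $\Lambda_{\tilde K}$. The prescribed value converges to the gradient above with $\eta_\beta$ replaced by $\eta_\beta/\kappa_\beta$. Since $\sum_\beta\eta_\beta/\kappa_\beta<1$, the function $\Lambda_\infty$ attains this gradient at a unique point. Subtract the prescribed linear function from $\Lambda_{\tilde K}$. For large in-degree, the difference has a minimizer that converges to this point. These minimizers are the scaled networks of Section 2.4.

For $0\le a\le b$, $Q(a)$ is the covariance of $f(y)$ and $f(y')$ when the pairs $(y_j,y_j')$ are independent with covariances $a_{\beta(j)}$. By the central limit theorem, it converges to the covariance of $\mathbf 1\{Z\le h\}$ and $\mathbf 1\{Z'\le h\}$, where $Z,Z'$ are standard normal with correlation $r=\sum_\beta\eta_\beta a_\beta/b_\beta$.

The derivative of this covariance in $r$ is the bivariate normal density at $(h,h)$, so the covariance equals $\Psi(r)$. Its Hermite expansion has nonnegative coefficients summing to $b$, which gives $\Psi(r)\le rb$. The convergence is uniform on $[0,b]$, because the functions are monotone and the limit is continuous. Lemma 7 and the continuity statement following it now give (12). ∎
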